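# Gradient Descent with Head Splitting Provably Learns Multi-Head Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are trained by gradient descent, but it is not understood when this procedure recovers even one attention layer that generated the data. We study this question for multi-head softmax self-attention teachers with content-based scores and Gaussian tokens. The student's key-query, value and output weights are trained jointly by noisy minibatch gradient descent. Training uses a weight penalty, a fixed normalization of the heads, and duplication of any head that becomes heavy. We prove that it learns the teacher with polynomially many samples and steps, and that the student's heads specialize to the teacher's. The theorem applies to long sequences, key-query matrices of high effective rank with at most logarithmic logit variance, and nearly orthogonal value vectors. It needs no separation between the key-query matrices, and the number of heads may grow as a small power of the dimension. The trained student also generalizes to other token distributions, lengths and masks. The key to the proof is a landscape theorem: every approximate second-order stationary point without a heavy head recovers the teacher.

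## 1 Introduction

In a self-attention layer, each head compares the contents of the tokens and averages them accordingly. A basic test for a theory of transformer training is the teacher–student problem. If labels are produced by an unknown attention layer, does gradient descent find that layer?

Zhang et al. (2026) give a positive answer for one head whose scores depend only on positions. Their teacher applies the same averaging pattern to every input, and symmetry reduces population gradient descent to three scalars. They leave richer models open. Chen and Li (2024) consider multi-head teachers with content-based scores. They give a geometric algorithm that runs in time $(dD)^{O(H^3)}$ for $H$ heads, dimension $d$ and length $D$. They pose the analysis of gradient descent as an open problem, and raise the possibility of polynomial dependence on $H$.

Two obstacles stand in the way. First, a long Gaussian sequence makes softmax attention nearly linear (Boursier and Boyer, 2025; Goel et al., 2026). The linear limit sees only a sum over heads, so the individual heads must be identified from the fluctuations around it. Second, one student head can serve several teacher heads at once, and their gradients can cancel.

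We address both obstacles. Our contributions are as follows.

- **A polynomial guarantee for gradient training.** We prove that noisy stochastic gradient descent with head splitting learns a class of multi-head softmax teachers and recovers their parameters (Theorem 3.1). The number of student heads is independent of $d$ and $D$. To our knowledge, this is the first global polynomial-time guarantee for recovering a content-based multi-head softmax layer by gradient training.
- **A mechanism for specialization.** We show that the objective has no spurious second-order stationary points among students whose heads are all light (Theorem 3.2). Weight decay on the value and output factors makes it free, to second order, to change a light head's share in one teacher head. A head that compromises between teacher heads therefore sits at a saddle.
- **Generalization beyond the training distribution.** The student agrees with the teacher under other token distributions, sequence lengths and attention masks (Theorem 3.3).

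## 2 Problem setup

Let $X=[x_1,\dots,x_D]\in\mathbb R^{d\times D}$, and let $\mathcal S$ be the column-wise softmax. For a key-query matrix $W\in\mathbb R^{d\times d}$, write
$$\Psi_W(X)=X\,\mathcal S(X^\top WX).$$
The teacher is
$$f^*(X)=A^*X+\sum_{k=1}^M s_k\,o_k^*v_k^{*\top}\Psi_{W_k^*}(X)\in\mathbb R^{M\times D},\tag{2.1}$$
where $s_k\in[0,1]$, $o_k^*\in\mathbb R^M$ and $v_k^*\in\mathbb R^d$. The skip matrix $A^*$ may be zero. We call the $k$-th summand *channel $k$*, and set $O^*=[o_1^*,\dots,o_M^*]$ and $V^*=[v_1^*,\dots,v_M^*]$.

**Example 2.1 (Multi-head attention).** Concatenate $H$ heads of value dimension $r$ and apply a square output projection. This gives (2.1) with $M=Hr$. The $v_k^{*\top}$ are the rows of the value matrices, and the $s_ko_k^*$ are the columns of the output projection. The $r$ channels of a head share one key-query matrix.

Fix a logit scale $B\ge1$ and an accuracy $\epsilon\in(0,1)$. For a sufficiently large absolute constant $C_0$, put
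$$\lambda=\frac{\epsilon}{8Me^B},\qquad \tau=\lambda^{C_0},\qquad \Lambda=\max\{\tau^{-2},\log D\},$$
$$\Gamma(W)=\|W\|_F^2+(\operatorname{tr}W)^2+\Lambda\|W^\top W\|_F^2 .$$

**Assumption 2.2.**

1. $D\ge\tau^{-2}$.
2. $\Gamma(W_k^*)\le B$ for every $k$.
3. $\|V^{*\top}V^*-I\|\le\tau$.
4. $\|O^{*\top}O^*-I\|\le\tau$ and $\|A^*\|\le1$.

For Gaussian tokens, $\|W\|_F^2$ is the variance of an off-diagonal logit, and $\operatorname{tr}W$ is the mean of a diagonal logit. Condition 2 holds if $\|W_k^*\|_F^2$ and $(\operatorname{tr}W_k^*)^2$ are at most $B/3$ and the effective rank $\|W_k^*\|_F^4/\|W_k^{*\top}W_k^*\|_F^2$ is at least $B\Lambda$. Nothing is assumed about the relative positions of the $W_k^*$. Corollary 3.4 removes condition 4 for noiseless labels.

**Example 2.3 (Random heads).** Let $v_k^*\sim N(0,I/d)$ and $W_k^*=\Theta_k/\sqrt d$, where $\Theta_k$ has independent $N(0,1/d)$ entries. Conditions 2 and 3 hold with high probability, with $B=2$, once $d\ge\operatorname{poly}(M/\epsilon)\log D$.

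**One-layer transformer.** The student has a skip matrix and $m$ heads with scalar values:
$$\mathrm{TF}(X;\theta)=AX+\sum_{h=0}^{m-1}\psi(W_h)\,o_hv_h^\top\Psi_{W_h}(X).\tag{2.2}$$
Head $0$ performs mean pooling, with $W_0=0$ held fixed. All other parameters are trained. The gain is the fixed function
$$\psi(W)=\exp\big(-\tfrac12\|W\|_F^2-\chi(W)\big),\qquad \chi(W)=(\Gamma(W)-B)_+^4 .$$
Its first term normalizes the fluctuations of a head, and its second damps heads outside the assumed range. Since the gain can be absorbed into $o_h$, the trained student is an ordinary attention layer with a linear skip connection.

## 3 Main results

Training tokens are independent $N(0,I_d)$ vectors. The label is $Y=f^*(X)+\mathcal E$, where $\mathcal E$ is independent of $X$ and has centered entries of variance at most one. Define
$$\mathcal L(\theta)=\tfrac12\mathbb E\|Y-\mathrm{TF}(X;\theta)\|_F^2,\qquad \mathcal L_{\rm opt}=\tfrac12\mathbb E\|\mathcal E\|_F^2 .$$
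The *mass* of head $h$ is $\mu_h=\frac12(|o_h|^2+|v_h|^2)$. The training objective is
$$F(\theta)=\mathcal L(\theta)-\mathcal L_{\rm opt}+\sum_h(\lambda\mu_h+\mu_h^2).$$

**Algorithm.** Start with head $0$ alone and $o_0=0$, $v_0=0$. Set $A$ to the average of $YX^\top/D$ over $N$ samples, which is one gradient step from zero. Then run $K$ epochs of the following form.

1. While some head has $\mu_h>\tau$, replace it by two copies of $(o_h/\sqrt2,\,v_h/\sqrt2,\,W_h)$. If $h=0$, one copy remains head $0$ and the other has a trainable key-query matrix. Record the resulting parameters.
2. Add independent $N(0,\nu^2)$ noise to every trainable coordinate.
3. Take $T$ stochastic gradient steps on $F$, with step size $\eta$ and fresh batches of size $N$.

Return one of the $K$ recorded parameter vectors uniformly at random. Splitting uses no data and does not change the function computed by the student.

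**Theorem 3.1.** *Suppose Assumption 2.2 holds, and let $\delta\in(0,1)$. There are $K,T,N,1/\eta,1/\nu\le\operatorname{poly}(d,D,1/\delta)$, independent of the teacher's weights, such that the following holds with probability at least $1-\delta$. The student never has more than $\tau^{-3}$ heads. With $I_k=\{h:\|W_h-W_k^*\|_F\le\epsilon\}$, the output satisfies the following.*

1. *The heads specialize. For every $k$,*
$$\sum_{h\notin I_k}|\langle o_k^*,o_h\rangle|\,|v_h|\le\epsilon .$$
2. *The values and the skip matrix are recovered. We have $\|A-A^*\|\le\epsilon$, and for every $k$,*
$$\Big|\sum_{h\in I_k}\psi(W_h)\langle o_k^*,o_h\rangle v_h-s_kv_k^*\Big|\le\epsilon .$$
3. *The excess loss satisfies $\mathcal L(\theta)-\mathcal L_{\rm opt}\le\epsilon$.*

The polynomial has absolute degree. The quantities $M$, $e^B$ and $1/\epsilon$ may all be as large as a small fixed power of the length and the effective rank.

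The loss sums over $D$ columns, so the third conclusion gives error $\epsilon/D$ per token. Learning the linear limit would not achieve this. By Lemma F.1, the best predictor of the form $AX$ has excess loss close to $\frac12\sum_ks_k^2e^{\|W_k^*\|_F^2}$.

Theorem 3.1 rests on a statement that does not depend on the algorithm. Call a point *$\zeta$-stationary* for $F$ if $|\nabla F|\le\zeta$ and $\nabla^2F\succeq-\zeta I$ there.

**Theorem 3.2.** *Suppose Assumption 2.2 holds. Let $\theta$ have $m$ heads, each of mass at most $\tau$, and be $(mdD)^{-C_0}$-stationary for $F$. Then $\theta$ satisfies conclusions 1–3 of Theorem 3.1.*

Parameter recovery also gives an out-of-distribution guarantee. Let $\tilde X$ be a random sequence of any length $D'$. In both models, let column $j$ attend only to a prescribed nonempty set $\mathcal N_j$ of positions.

**Theorem 3.3.** *Let $\theta$ be as in Theorem 3.2, which includes the output in Theorem 3.1. Suppose $\xi\ge1$ and, for all $j$, all unit vectors $v$ and all $U$ with $\|U\|_F=1$,*
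$$\mathbb E\max_{i\in\mathcal N_j\cup\{j\}}|v^\top\tilde x_i|^4\le\xi^4,\qquad \mathbb E\max_{i\in\mathcal N_j}|\tilde x_i^\top U\tilde x_j|^4\le\xi^4 .$$
*Then $\frac1{D'}\mathbb E\|\mathrm{TF}(\tilde X;\theta)-f^*(\tilde X)\|_F^2\le\epsilon^2\xi^4$.*

For independent $O(1)$-sub-Gaussian tokens and masks with $j\notin\mathcal N_j$, one can take $\xi=O(\sqrt{\log D'})$. This covers Boolean tokens and short sequences.

**Corollary 3.4.** *Suppose the labels are noiseless, $s_k=1$, $O^*$ is any invertible matrix, and $A^*$ is arbitrary. Suppose conditions 1–3 hold with $\tau^2$ in place of $\tau$, also in the definition of $\Lambda$. From $\operatorname{poly}(d,D,1/\delta)$ samples, compute the least-squares fit $\hat AX$ of $Y$ and the sample average $\hat\Sigma$ of $(Y-\hat AX)(Y-\hat AX)^\top$. With probability at least $1-\delta$, the whitened labels $\hat\Sigma^{-1/2}(Y-\hat AX)$ come from a teacher that has the same $W_k^*$ and $v_k^*$, has $s_k=e^{-\|W_k^*\|_F^2/2}$, and satisfies Assumption 2.2.*

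Thus, after whitening, the theorems apply to random heads followed by any invertible output projection.

## 4 Proof sketch of Theorem 3.1

We describe the argument with all error terms set to zero.

**Step 1. The fluctuations of attention have a Gaussian kernel.** The skip connection absorbs the linear part of every head. The remaining parts of two normalized heads have inner product
$$\langle o,o'\rangle\langle v,v'\rangle\,\kappa(W,W'),\qquad \kappa(W,W')=e^{-\|W-W'\|_F^2/2-\chi(W)-\chi(W')}.$$
The correlation of the residual with a test head is then $o^\top R(W)v$ for a matrix function $R$.

**Step 2. The residual is diagonal.** For a light head, the second-order condition in $(o_h,v_h)$ gives $\|R(W_h)\|\le\lambda$. This is the optimality certificate for nuclear-norm regularization. It forces $R(W)=\sum_kr_k(W)\,o_k^*v_k^{*\top}$ for scalar functions $r_k$.

**Step 3. Each channel is stationary on its own.** Let $c_{hk}=\langle o_h,o_k^*\rangle\langle v_h,v_k^*\rangle$. The first-order condition gives only $\sum_kc_{hk}\nabla r_k(W_h)=0$. However, rescaling the $k$-th components of $o_h$ and $v_h$ is a direction of zero curvature. Such a direction lies in the kernel of a positive semidefinite Hessian. Its mixed derivative with $W_h$ therefore vanishes, so $c_{hk}\nabla r_k(W_h)=0$ for every $k$.

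**Step 4. A single channel has no traps.** We differentiate along $W_h-W_k^*$ and sum over heads. The result is a squared norm plus a term at least $\lambda\sum_h\langle o_h,o_k^*\rangle^2\|W_h-W_k^*\|_F^2$. Both must vanish. The mean-pooling head then certifies that every channel has the right amplitude.

**Step 5. Training reaches such a point.** Each split lowers $F$ by at least $\tau^2/2$, which bounds the number of heads. An epoch that starts at a non-stationary point lowers $F$ by an inverse polynomial. Hence most epochs start at stationary points with light heads.

## 5 Conclusions and limitations

We have shown that joint gradient training with head splitting recovers a class of multi-head softmax teachers in polynomial time. The proof explains specialization through the second-order geometry of the regularized loss.

Several restrictions remain. For a fixed teacher and length, the guaranteed error is an inverse power of the length and the effective rank. It does not tend to zero with further training. The total value dimension $M$ must be polynomially smaller than that rank, which excludes the common choice $M=d$. The proof uses Gaussian tokens, the skip connection, the gain, both penalties and splitting, and it makes no claim about unmodified gradient descent at fixed width. We have not optimized the exponents or run experiments. Removing these restrictions and treating several layers are natural next problems.

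## Appendix A. Notation

We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the operator norm of a matrix, or the norm of a Hilbert space element.

The letter $C$ denotes absolute constants that **do not depend on $C_0$**. We write $a\lesssim b$ for $a\le\lambda^{-C}b$, and $O_\lambda(b)$ for a quantity of magnitude $\lesssim b$. This notation absorbs powers of $M$, $e^B$ and $1/\epsilon$. For large $C_0$, every $O_\lambda(\tau^{1/8})$ term below is at most $\lambda$. The letter $Q$ denotes a factor of the form $(mdD)^C$. Note that $M$, $e^B$, $1/\lambda$, $1/\tau$ and $\Lambda$ are all at most $D$.

Let $\mathcal H$ be the Hilbert space of square-integrable functions of $X$ with values in $\mathbb R^{1\times D}$. We identify $\mathbb R^{M\times D}$-valued functions with $\mathbb R^M\otimes\mathcal H$. Let $\Pi$ project each row onto the orthogonal complement of $\{a^\top X:a\in\mathbb R^d\}$. Then
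$$(I-\Pi)\,v^\top\Psi_W=v^\top J(W)X,\qquad J(W)=\mathbb E[\Psi_WX^\top]/D .$$
Let $\Phi(W)=\bigoplus_{n\ge0}W^{\otimes n}/\sqrt{n!}$, so that $\langle\Phi(W'),\Phi(W)\rangle=e^{\langle W',W\rangle}$. Define
$$g(v,W)=\psi(W)\,\Pi\, v^\top\Psi_W,\qquad \varphi(W)=\psi(W)\Phi(W),\qquad \kappa(W',W)=\langle\varphi(W'),\varphi(W)\rangle .$$
Finally, $\partial_k^l$ is the $l$-th derivative at $t=0$ along the line $W+t(W-W_k^*)$.

## Appendix B. Additional related works

**Optimization of attention.** Deora et al. (2023) analyze multi-head attention when a good solution lies near initialization. Petit et al. (2026) study infinitely many heads and prove global optimality conditional on convergence of the flow. Xu et al. (2026) reduce high-rank attention losses to trace overlaps, a reduction related to the last step of Lemma F.1. They prove weak recovery, and obtain strong recovery under an additional Polyak–Łojasiewicz condition. Chen et al. (2024) and Sagitova et al. (2026) study specialization in particular regression tasks.

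**Learning attention by other algorithms.** Yau et al. (2024) learn linear attention. Bhattamishra et al. (2026) and Kim and Kim (2026) learn softmax attention from chosen queries. The closest problem to ours is that of Chen and Li (2024). Their theorem allows Boolean tokens and large logits, and it reaches error $(dD)^{-\Omega(H)}$ under different non-degeneracy conditions. Ours concerns gradient training and is polynomial in the number of heads. Neither theorem contains the other.

**Origins of the techniques.** Function-preserving splitting appears in Chen et al. (2016), and Wu et al. (2019) use splitting to leave stationary points. The certificate in Step 2 follows Burer and Monteiro (2003) and Haeffele and Vidal (2017). Weight decay is used for teacher recovery by Akiyama and Suzuki (2021) and Zhou and Ge (2024). Moving all units toward a single teacher is a familiar test direction; see Xu and Du (2023). The exponential-kernel identity in Lemma F.1 also underlies Choromanski et al. (2021). Section D.3 adapts the coupling argument of Jin et al. (2021), with inexact gradients as in Yin et al. (2019).

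## Appendix C. Comparison with Zhang et al. (2026)

Their teacher is $\sigma(V^*XS^*)$ for a fixed averaging matrix $S^*$. Their student has one position-only head and uses population gradients. Here the attention pattern changes with the input, there are many heads, and gradients come from finitely many samples. They follow one symmetric trajectory, while we characterize all approximate second-order stationary points with light heads. Their result gives a sharp $\Theta(1/T)$ rate and allows an output activation. We prove no matching rate, and our teacher class does not include their sparse positional patterns.

## Appendix D. Proofs of Theorems 3.1 and 3.2

In Sections D.1 and D.2, $\theta$ satisfies the hypotheses of Theorem 3.2 and $\zeta=(mdD)^{-C_0}$. For large $C_0$, each of the finitely many expressions $\zeta Q$ below is at most $\tau$. We use Lemmas F.2 and F.3, which are proved independently in Appendix F.

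### D.1 Stationarity conditions

Let $\tilde s_k=s_k/\psi(W_k^*)\le e^{B/2}$, and define
$$\Delta=\Pi(\mathrm{TF}-f^*)=\sum_ho_h\otimes g(v_h,W_h)-\sum_k\tilde s_k\,o_k^*\otimes g(v_k^*,W_k^*),$$
$$A^\circ=A^*+\sum_ks_ko_k^*v_k^{*\top}J(W_k^*)-\sum_h\psi(W_h)o_hv_h^\top J(W_h).$$
Orthogonality gives
$$F=\tfrac D2\|A-A^\circ\|_F^2+\tilde F,\qquad \tilde F=\tfrac12\|\Delta\|^2+\sum_h(\lambda\mu_h+\mu_h^2).\tag{D.1}$$

**Lemma D.1.** *We have $D\|A-A^\circ\|_F\le\zeta$, and the head parameters are $\zeta Q$-stationary for $\tilde F$.*

*Proof.* The first claim is the bound on $\nabla_AF$. By Lemma F.3, the first two derivatives of $A^\circ$ in the head parameters are at most $Q$. Move the heads along a unit-speed line, and move $A$ linearly with the initial velocity of $A^\circ$. The total speed is at most $Q$. The first term of $F$ in (D.1) has first derivative zero and second derivative of magnitude at most $\zeta Q$. The second claim follows. ∎

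Define $G(W)\in\mathbb R^{M\times d}$ by $o^\top G(W)v=\langle\Delta,o\otimes g(v,W)\rangle$, and put $\lambda_h=\lambda+2\mu_h$. The first-order conditions are
$$|G(W_h)v_h+\lambda_ho_h|\le\zeta Q,\qquad |G(W_h)^\top o_h+\lambda_hv_h|\le\zeta Q .\tag{D.2}$$
If only head $h$ moves, with constant velocity $(\dot o,\dot v,\dot W)$, then
$$\tilde F''=\big(o^\top G(W)v\big)''+\lambda_h(|\dot o|^2+|\dot v|^2)+2(o_h^\top\dot o+v_h^\top\dot v)^2+\big\|(o\otimes g(v,W))'\big\|^2 .\tag{D.3}$$
In this formula the function $G$ is held fixed.

By polar decomposition, there are orthonormal families $(\bar o_k)$ and $(\bar v_k)$ with $|\bar o_k-o_k^*|\le\tau$ and $|\bar v_k-v_k^*|\le\tau$. Define
$$R(W)=\sum_ho_hv_h^\top\kappa(W_h,W)-\sum_k\tilde s_k\,\bar o_k\bar v_k^\top\kappa(W_k^*,W).$$

**Lemma D.2.** *We have $\sum_h\mu_h\lesssim1$. For all $W$, all $k$ and $l\le2$,*
$$\|\partial_k^lG(W)\|+\|\partial_k^lR(W)\|\lesssim e^{-\Gamma(W)},\qquad \|\partial_k^l(G-R)(W)\|\lesssim\tau e^{-\Gamma(W)} .\tag{D.4}$$
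*Moreover, for every head, including head $0$,*
$$\|R(W_h)\|\le\lambda+O_\lambda(\tau).\tag{D.5}$$

*Proof.* Pair the two vectors in (D.2) with $o_h$ and $v_h$, and average. This gives
$$|o_h^\top G(W_h)v_h+\lambda_h\mu_h|\le\zeta Q .\tag{D.6}$$
Summing over $h$ and using Lemma F.2,
$$\lambda\sum_h\mu_h\le-\langle\Delta,\Delta+\Pi f^*\rangle+\tau\le\tfrac14\|\Pi f^*\|^2+\tau\lesssim1 .$$
Since $|o_h||v_h|\le\mu_h$, applying Lemma F.2 term by term proves (D.4).

In (D.3), take $\dot W=0$ and unit vectors with $\dot o^\top G(W_h)\dot v=-\|G(W_h)\|$. The last two terms are $\lesssim\mu_h\le\tau$. Hence
$$-2\|G(W_h)\|+2\lambda+O_\lambda(\tau)\ge-\zeta Q .$$
Together with (D.4), this proves (D.5). ∎

### D.2 Specialization of the heads

Put $a_{hk}=\bar o_k^\top o_h$, $b_{hk}=\bar v_k^\top v_h$, and
$$r_k(W)=\bar o_k^\top R(W)\bar v_k=\sum_ha_{hk}b_{hk}\,\kappa(W_h,W)-\tilde s_k\,\kappa(W_k^*,W).$$
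The next lemma shows that these diagonal entries account for almost all of $G$.

**Lemma D.3.** *For all $W$, all $k$ and $l\le2$,*
$$\Big\|\partial_k^l\Big(G-\sum_jr_j\,\bar o_j\bar v_j^\top\Big)(W)\Big\|\lesssim\sqrt\tau\,e^{-\Gamma(W)} .\tag{D.7}$$

*Proof.* Let $E_h=o_hv_h^\top-\sum_ja_{hj}b_{hj}\bar o_j\bar v_j^\top$. Each $E_h$ is orthogonal to every $\bar o_j\bar v_j^\top$, and
$$R(W)-\sum_jr_j(W)\,\bar o_j\bar v_j^\top=\sum_hE_h\,\langle\varphi(W_h),\varphi(W)\rangle .\tag{D.8}$$
Therefore
$$\Big\|\sum_hE_h\otimes\varphi(W_h)\Big\|^2=\sum_h\langle E_h,R(W_h)\rangle=\sum_ho_h^\top R(W_h)v_h-\sum_{h,j}a_{hj}b_{hj}\,r_j(W_h).$$
By (D.4) and (D.6), the first sum on the right is at most $-\lambda\sum_h\mu_h+O_\lambda(\tau)$. By (D.5) and $\sum_j|a_{hj}b_{hj}|\le\mu_h$, the second has magnitude at most $\lambda\sum_h\mu_h+O_\lambda(\tau)$. The squared norm is thus $\lesssim\tau$.

Now differentiate (D.8), and apply Cauchy–Schwarz with the bound on $\partial_k^l\varphi$ from Lemma F.2. Finally, replace $R$ by $G$ using (D.4). ∎

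Fix $k$, and abbreviate $a_h=a_{hk}$, $b_h=b_{hk}$, $r=r_k$ and $U_h=W_h-W_k^*$. Projecting (D.2) onto $\bar o_k$ and $\bar v_k$ and using (D.7) gives
$$|b_hr(W_h)+\lambda_ha_h|+|a_hr(W_h)+\lambda_hb_h|\lesssim\sqrt{\tau\mu_h}\,e^{-\Gamma(W_h)}+\zeta Q .\tag{D.9}$$
Call head $h$ *near* if $\Gamma(W_h)\le\log(1/\tau)$, and *far* otherwise.

**Lemma D.4.** *We have $\sum_ha_hb_h\,\partial_kr(W_h)\lesssim\tau^{1/4}$.*

*Proof.* By (D.4), head $0$ contributes $O_\lambda(\mu_0)=O_\lambda(\tau)$, and a far head contributes $O_\lambda(\tau\mu_h)$. For any other head, apply (D.3) with
$$\dot o=-a_h\bar o_k,\qquad \dot v=-b_h\bar v_k,\qquad \dot W=\tau^{1/4}U_h .$$
This velocity has norm at most $Q$. With all functions evaluated at $W_h$, (D.4) and (D.7) give
$$\begin{aligned}(o^\top Gv)''&=2\dot o^\top G\dot v+2\tau^{1/4}\big(\dot o^\top(\partial_kG)v_h+o_h^\top(\partial_kG)\dot v\big)+\sqrt\tau\,o_h^\top(\partial_k^2G)v_h\\&=2a_hb_hr-4\tau^{1/4}a_hb_h\,\partial_kr+O_\lambda(\sqrt\tau\,\mu_h).\end{aligned}$$
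The weight penalty cancels the leading term. Indeed, by (D.9),
$$2a_hb_hr+\lambda_h(a_h^2+b_h^2)=a_h(b_hr+\lambda_ha_h)+b_h(a_hr+\lambda_hb_h)=O_\lambda(\sqrt\tau\,\mu_h+\zeta Q).$$
The last two terms of (D.3) are $\lesssim\mu_h^2\le\tau\mu_h$. Since $\tilde F''\ge-\zeta Q$, we obtain
$$\tau^{1/4}a_hb_h\,\partial_kr(W_h)\lesssim\sqrt\tau\,\mu_h+\zeta Q .$$
Sum over $h$ and divide by $\tau^{1/4}$. ∎

**Lemma D.5.** *Let $\beta_{hk}=\min\{1,\|W_h-W_k^*\|_F\}$ and $y_k=\sum_h\psi(W_h)a_{hk}v_h-s_k\bar v_k$. Then*
$$\sum_h|a_{hk}|\,|v_h|\,\beta_{hk}\lesssim\tau^{1/8},\qquad |y_k|\le2\lambda .$$

*Proof.* Set $n_h=\|U_h\|_F^2+\partial_k\chi(W_h)$. The function $\Gamma$ is convex, because $\|W^\top W\|_F^2$ is the fourth power of the Schatten 4-norm. So $\chi$ is convex and nonnegative, and it vanishes at $W_k^*$. It follows that $\partial_k\chi\ge0$. With (F.3), this gives
$$\|U_h\|_F^2\le n_h\le C(B+\Gamma(W_h))^C .$$

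Differentiating the kernel in its second argument gives
$$\partial_k\kappa(W',W_h)=\kappa(W',W_h)\big(\langle W'-W_k^*,U_h\rangle-n_h\big).$$
The inner product vanishes for the teacher term $W'=W_k^*$. Hence
$$\sum_ha_hb_h\,\partial_kr(W_h)=\Big\|\sum_ha_hb_h\,U_h\otimes\varphi(W_h)\Big\|^2-\sum_hn_ha_hb_h\,r(W_h).$$
By Lemma D.4,
$$-\sum_hn_ha_hb_h\,r(W_h)\lesssim\tau^{1/4}.\tag{D.10}$$

We have $n_he^{-\Gamma(W_h)/2}\lesssim1$. So by (D.4), the far heads contribute $O_\lambda(\sqrt\tau)$ to (D.10). For a near head, $n_h\le Q$, and (D.9) gives
$$-n_ha_hb_h\,r(W_h)\ge\lambda n_ha_h^2-O_\lambda(\sqrt\tau\,\mu_h+\zeta Q).$$
Thus $\sum_{h\text{ near}}a_h^2\|U_h\|_F^2\lesssim\tau^{1/4}$.

For a far head, (D.2) and (D.4) give $|o_h|\lesssim\tau|v_h|+\zeta Q$, so $\sum_{h\text{ far}}a_h^2\lesssim\tau$. Altogether, $\sum_ha_h^2\beta_{hk}^2\lesssim\tau^{1/4}$. Cauchy–Schwarz and $\sum_h|v_h|^2\lesssim1$ prove the first claim.

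Since $\kappa(W,0)=\psi(W)$, we have $y_k=R(0)^\top\bar o_k$. Applying (D.5) to head $0$ proves the second claim. ∎

**Proof of Theorem 3.2.** If $h\notin I_k$, then $\beta_{hk}\ge\epsilon$. Lemma D.5 therefore gives $\sum_{h\notin I_k}|a_{hk}||v_h|\lesssim\tau^{1/8}$. Replacing $\bar o_k,\bar v_k$ by $o_k^*,v_k^*$ costs $O_\lambda(\tau)$. This proves conclusion 1.

Since $\psi\le1$, the value error in conclusion 2 is at most $|y_k|+O_\lambda(\tau^{1/8})\le3\lambda$. Lemmas D.1 and F.2 give
$$\|A-A^*\|\le\zeta+\|A^\circ-A^*\|\lesssim\sqrt\tau .\tag{D.11}$$
This proves conclusion 2.

For the loss, expand $\|\Delta\|^2$ and apply Lemma F.2. We get $\|\Delta\|^2=\|\Delta_0\|^2+O_\lambda(\tau)$, where
$$\Delta_0=\sum_ho_h\otimes v_h\otimes\varphi(W_h)-\sum_ks_k\,\bar o_k\otimes\bar v_k\otimes\Phi(W_k^*).$$
The $\bar o_k$ form an orthonormal basis of $\mathbb R^M$. The component of $\Delta_0$ along $\bar o_k$ is
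$$\sum_h\psi(W_h)a_{hk}\,v_h\otimes\big(\Phi(W_h)-\Phi(W_k^*)\big)+y_k\otimes\Phi(W_k^*).$$
By Lemmas F.2 and D.5, its norm is at most $3\lambda e^{B/2}$. By (D.1), the excess loss is at most $\frac92M\lambda^2e^B+O_\lambda(\tau)\le\epsilon$. ∎

### D.3 Convergence of the algorithm

**Proof of Theorem 3.1.** It suffices to show that the output satisfies the hypotheses of Theorem 3.2. Put $F_1=1/(4\tau)$ and, in this section, $\zeta=(\tau^{-3}dD)^{-C_0}$.

*Choice of parameters.* Consider students with at most $\tau^{-3}$ heads, and let $P\le\operatorname{poly}(d,D)$ bound their number of coordinates. On $\{F\le F_1+1\}$, both $\sum_h\mu_h$ and $\|A\|_F$ are polynomially bounded, by (D.1). Lemma F.3 then gives $1\le\ell\le\operatorname{poly}(d,D)$ with the following property. Within distance one of that set, $\ell$ bounds the first three derivatives of $F$ and the variance of a one-sample gradient.

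For $L\ge1$, define in order
$$\eta=\frac1{2\ell},\quad T=\Big\lceil\frac L{\eta\zeta}\Big\rceil,\quad \rho=\frac1{8\ell\eta T},\quad \gamma=\frac{\rho^2}{32\eta T},\quad K=\Big\lceil\frac{8F_1}{\delta\gamma}\Big\rceil,$$
$$\rho_0=\frac1{2\ell K},\quad \nu=\rho_0\sqrt{\frac\delta{8KP}},\quad \rho_1=\frac{\nu\delta}{8K},\quad \rho_2=\frac{\rho_1}{8\eta T}.$$
These numbers and their inverses are polynomially bounded in $d,D,1/\delta$ and $L$. We can therefore choose $L=O(\log(dD/\delta))$ such that $e^{L/2}\rho_1>4\rho$.

Take $N\ge8KT\ell/(\delta\rho_2^2)$. Increase it polynomially if necessary, so that the initial $A$ satisfies $\frac D2\|A-A^\circ\|_F^2\le1$ with probability at least $1-\delta/8$. The initial objective is then at most $1+\frac12\|\Pi f^*\|^2\le F_1-1$.

*The objective stays bounded.* Suppose each perturbation has norm at most $\rho_0$, and each minibatch gradient $\hat\nabla_t$ has error at most $\rho_2$. While the iterates remain in the region above, Markov's inequality bounds the probability of a first violation by $\delta/4$.

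A perturbation raises $F$ by at most $1/(2K)$. Each gradient step has length at most one and satisfies
$$F(\theta_{t+1})\le F(\theta_t)-\tfrac\eta2|\nabla F(\theta_t)|^2-\tfrac\eta4|\hat\nabla_t|^2+\tfrac\eta2\rho_2^2 .\tag{D.12}$$
Since $\eta T\rho_2^2\le1/K$, the objective rises by at most $1/K$ during an epoch. A split preserves the loss and the total mass, and it lowers $F$ by $\mu_h^2/2>\tau^2/2$.

By induction, $F\le F_1$ throughout. Since $F\ge0$, there are at most $2F_1/\tau^2=\tau^{-3}/2$ splits. The iterates therefore remain in the region above.

*Non-stationary epochs make progress.* Suppose the recorded point $\theta$ of an epoch is not $\zeta$-stationary. Call a point $\theta_0$ with $|\theta_0-\theta|\le\rho_0$ *stuck* if some sequence of gradient errors of norm at most $\rho_2$ leads from it to $F(\theta_T)>F(\theta)-\gamma$. Along such a run, (D.12) gives
$$\sum_{t<T}\Big(\tfrac\eta2|\nabla F(\theta_t)|^2+\tfrac\eta4|\hat\nabla_t|^2\Big)\le2\gamma .\tag{D.13}$$
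By Cauchy–Schwarz, $|\theta_t-\theta|\le\rho_0+\sqrt{8\eta T\gamma}\le\rho$ for all $t\le T$.

First suppose $|\nabla F(\theta)|>\zeta$. Since $\ell\rho\le\zeta/8$, every gradient along the run has norm at least $\zeta/2$. The left side of (D.13) is then at least $\zeta/8>2\gamma$. So no point is stuck.

Otherwise, $\nabla^2F(\theta)$ has least eigenvalue below $-\zeta$. Let $z$ be a corresponding eigenvector, and put $\alpha=\|I-\eta\nabla^2F(\theta)\|\ge1+\eta\zeta$. Suppose two stuck points differ by a vector $w_0$ parallel to $z$, with $|w_0|\ge\rho_1$. The difference $w_t$ of their runs satisfies
$$\big|w_{t+1}-(I-\eta\nabla^2F(\theta))w_t\big|\le\eta\,(\ell\rho|w_t|+2\rho_2).$$
Induction on $t\le T$ gives
$$|w_t-\alpha^tw_0|\le\alpha^t\eta T\big(\tfrac32\ell\rho|w_0|+2\rho_2\big)\le\tfrac12\alpha^t|w_0| .$$
Then $|w_T|\ge\frac12e^{L/2}\rho_1>2\rho$, although both runs stay within $\rho$ of $\theta$. This is a contradiction. The stuck set therefore meets each line parallel to $z$ in a set of diameter at most $\rho_1$. The Gaussian perturbation lands in it with probability at most $\rho_1/\nu=\delta/(8K)$.

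*Conclusion.* With probability at least $1-\delta/2$, all the events above hold and every non-stationary epoch lowers $F$ by at least $\gamma$. There are then at most $F_1/\gamma\le\delta K/8$ such epochs. So with probability at least $1-\delta$, the output is $\zeta$-stationary. It has $m\le\tau^{-3}$ heads, each of mass at most $\tau$, and Theorem 3.2 applies. ∎

## Appendix E. Proofs of Theorem 3.3 and Corollary 3.4

**Proof of Theorem 3.3.** We use $\Psi_W$ for masked attention on $\tilde X$. Softmax satisfies $\|\mathcal S(a)-\mathcal S(b)\|_1\le2\min\{1,\|a-b\|_\infty\}$. By Cauchy–Schwarz, each entry of $v^\top(\Psi_{W_h}-\Psi_{W_k^*})$ has $L^2$ norm at most $2\xi^2|v|\beta_{hk}$. Each entry of $v^\top\Psi_W$ or $v^\top\tilde X$ has $L^2$ norm at most $\xi|v|$.

Up to an entrywise $L^2$ error $O_\lambda(\tau\xi)$ from orthonormalizing the teacher, $\bar o_k^\top(\mathrm{TF}-f^*)$ equals
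$$\bar o_k^\top(A-A^*)\tilde X+\sum_h\psi(W_h)a_{hk}\,v_h^\top(\Psi_{W_h}-\Psi_{W_k^*})+y_k^\top\Psi_{W_k^*}.$$
By (D.11) and Lemma D.5, each entry of $\bar o_k^\top(\mathrm{TF}-f^*)$ has $L^2$ norm at most $3\lambda\xi^2$. The mean squared error of a column is thus at most $9M\lambda^2\xi^4\le\epsilon^2\xi^4$. ∎

**Proof of Corollary 3.4.** Let $z(X)$ have rows $v_k^{*\top}\Psi_{W_k^*}$, so that $Y=A^*X+O^*z$. Let $\hat J$ and $\hat\Sigma_z$ be the regression matrix and residual second moment obtained with $z$ in place of $Y$. Then
$$\hat A=A^*+O^*\hat J,\qquad \hat\Sigma=O^*\hat\Sigma_zO^{*\top}.$$
We have $\mathbb EXX^\top=DI$, and $(X,z)$ has polynomially bounded fourth moments. By Chebyshev's inequality, polynomially many samples put $\hat J$ and $\hat\Sigma_z$ within $\tau^2$ of their population values with probability at least $1-\delta$.

Let $\Sigma_0=\operatorname{diag}(e^{\|W_k^*\|_F^2})$. Lemma F.1, with $\max\{\tau^{-4},\log D\}$ in place of $\Lambda$, gives $\|\hat J\|\lesssim\tau$ and $\|\hat\Sigma_z-\Sigma_0\|\lesssim\tau^2$.

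The matrix $\Omega=\hat\Sigma^{-1/2}O^*\hat\Sigma_z^{1/2}$ is orthogonal, and the whitened label equals $\Omega\hat\Sigma_z^{-1/2}(z-\hat JX)$. This is a teacher with the stated $s_k$ and output matrix $\Omega\hat\Sigma_z^{-1/2}\Sigma_0^{1/2}$. The Gram matrix of that output matrix is $\Sigma_0^{1/2}\hat\Sigma_z^{-1}\Sigma_0^{1/2}=I+O_\lambda(\tau^2)$, and the skip matrix has norm $O_\lambda(\tau)$. So condition 4 holds. Conditions 1–3 follow from their stronger versions. ∎

## Appendix F. Technical lemmas

### F.1 The kernel of softmax self-attention

Define the norm $\|U\|_\star=\|U\|_F+|\operatorname{tr}U|+\Lambda^{1/4}\|U^\top U\|_F^{1/2}$. The definition and Hölder's inequality for Schatten norms give
$$\|W\|_\star\le3\sqrt{1+\Gamma(W)},\qquad \|W\|\le\Lambda^{-1/4}\|W\|_\star,\qquad \|W^\top U\|_F\le\Lambda^{-1/2}\|W\|_\star\|U\|_\star .\tag{F.1}$$

**Lemma F.1.** *Suppose $D\ge2$ and $\max\{1,\log D\}\le\Lambda\le D$. Let $|v|=|v'|=1$, $\|U\|_\star\le1$ and $l\in\{0,1,2\}$. Write $\Gamma=\Gamma(W)$ and $\Gamma'=\Gamma(W')$, and let $\partial^l$ be the $l$-th derivative at zero along $W+tU$. Then*
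$$\|\partial^l\,\Pi v^\top\Psi_W\|\le Ce^{C\Gamma},\qquad \|J(W)\|\le C\Lambda^{-1/4}e^{C\Gamma},$$
$$\Big|\partial^l\Big(\langle\Pi v'^\top\Psi_{W'},\Pi v^\top\Psi_W\rangle-\langle v',v\rangle e^{\langle W',W\rangle}\Big)\Big|\le C\Lambda^{-1/2}e^{C(\Gamma+\Gamma')} .$$

*Proof.* For the first two claims, take $W'=W$. Derivatives of $\Psi_W$ are dominated by polynomials in $X$, so they commute with expectations and with $\Pi$. Let $c_0>0$ be a small absolute constant.

*Case 1: $\max\{\|W\|,\|W'\|\}>c_0$.* Then $\Gamma+\Gamma'\ge c_0^4\Lambda\ge c_0^4\log D$. Any fixed power of $D$, and hence of $\Lambda$, is at most $e^{C(\Gamma+\Gamma')}$.

Entry $j$ of $\partial^lv^\top\Psi_W$ has magnitude at most $C\max_i|v^\top x_i|\cdot\max_i|x_i^\top Ux_j|^l$. Both $\max_i|v^\top x_i|$ and $\max_i|x_i^\top Ux_j|$ have $L^6$ norm at most $CD^{1/6}$. Hence $\|\partial^lv^\top\Psi_W\|\le CD$. Also $|\partial^le^{\langle W',W\rangle}|\le Ce^{C(\Gamma+\Gamma')}$. All three claims follow.

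*Case 2: $\|W\|,\|W'\|\le c_0$.* Write $O_*(a)$ for a random variable whose $L^p$ norm is at most $C_p\,a\,e^{C_p(\Gamma+\Gamma')}$, provided $c_0$ is small enough in terms of $p$. Such bounds multiply by Hölder's inequality. Only finitely many absolute values of $p$ are needed, so $c_0$ is absolute.

For $q\sim N(0,I)$ and a square matrix $S$, we use the standard estimates
$$\|q^\top Sq-\operatorname{tr}S\|_{L^p}\le C_p\|S\|_F,\qquad \mathbb Ee^{q^\top Sq}\le e^{\operatorname{tr}S+2\|S\|_F^2}\ \ \text{if }\|S\|\le\tfrac14 .\tag{F.2}$$
Fix a column $j$, and put $q=x_j$, $u=Wq$, $u'=W'q$ and $w=Uq$. By (F.2), each of $e^{C|u|^2}$, $e^{C|u'|^2}$, $e^{q^\top Wq}$, $|w|$, $w^\top q$ and $v^\top q$ is $O_*(1)$.

Treating $u$ as a free variable, define $\omega_u(x)=e^{u^\top x-|u|^2/2}$ and
$$Z=\frac1D\sum_i\omega_u(x_i)=1+Z_1+Z_2,\qquad Z_1=\frac1D\sum_{i\ne j}(\omega_u(x_i)-1),\qquad Z_2=\frac{\omega_u(q)-1}D .$$
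Let $\nabla_v$ and $\nabla_w$ be directional derivatives in $u$. The operator $\partial$ acts as $\nabla_w$. Entry $j$ of $v^\top(\Psi_W-WX)$ equals
$$\nabla_v\log Z=\Xi_j+\Upsilon_j,\qquad \Xi_j=\nabla_vZ_1,\qquad \Upsilon_j=\nabla_vZ_2-\frac{(Z-1)\nabla_vZ}{Z}.$$

Let $\mathcal D=\nabla_w^a\nabla_v^b$ with $a\le2$ and $b\le1$. We need three bounds.

- Given $q$, the variables $\mathcal D(\omega_u(x_i)-1)$ for $i\ne j$ are independent and centered. Their conditional $L^p$ norms are at most $C_p(1+|w|)^2e^{C_p|u|^2}$. The Marcinkiewicz–Zygmund inequality gives $\mathcal DZ_1=O_*(D^{-1/2})$.
- The variable $\mathcal D\omega_u(q)$ is $\omega_u(q)\le e^{q^\top Wq}$ times a fixed polynomial in $v^\top(q-u)$, $w^\top(q-u)$, $v^\top w$ and $|w|^2$. Hence $\mathcal DZ_2=O_*(D^{-1})$.
- Let $\bar x$ be the mean of the tokens other than $q$. Jensen's inequality gives $Z\ge\frac12e^{u^\top\bar x-|u|^2/2}$, so $1/Z=O_*(1)$.

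Every term of $\nabla_w^l[(Z-1)\nabla_vZ/Z]$ contains at least two factors of the form $\mathcal D(Z-1)$. Thus $\partial^l\Upsilon_j=O_*(D^{-1})$, while $\partial^l\Xi_j=O_*(D^{-1/2})$. Summing squares over the columns gives
$$\|\partial^l\Xi\|\le Ce^{C\Gamma},\qquad \|\partial^l\Upsilon\|\le CD^{-1/2}e^{C\Gamma}.$$
Since $\mathbb E[\partial^l\Xi_j\mid x_j]=0$, the row $\partial^l\Xi$ is orthogonal to every $a^\top X$. Consequently,
$$\partial^l\,\Pi v^\top\Psi_W=\partial^l\Xi+\Pi\,\partial^l\Upsilon,\qquad |J(W)^\top v|\le\|W\|+D^{-1/2}\|\Upsilon\| .$$
With (F.1), these prove the first two claims.

Let $\Xi'$ correspond to $(v',W')$. Differentiating the identity $\mathbb E_x[\omega_u(x)\omega_{u'}(x)]=e^{u^\top u'}$ gives
$$\langle\Xi',\partial^l\Xi\rangle=\frac{D-1}D\,\mathbb E_q\,\nabla_w^l\Big[e^{u^\top u'}\big(v^\top v'+(v^\top u')(v'^\top u)\big)\Big].$$
By (F.1), each of $v^\top u'$, $v'^\top u$ and $v'^\top w$ is $O_*(\Lambda^{-1/4})$. The second summand therefore contributes $O_*(\Lambda^{-1/2})$.

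The first summand contributes $(v^\top v')(w^\top u')^le^{u^\top u'}$. By (F.1) and (F.2),
$$u^\top u'=\langle W,W'\rangle+O_*(\Lambda^{-1/2}),\qquad w^\top u'=\langle U,W'\rangle+O_*(\Lambda^{-1/2}).$$
Use $|e^a-e^b|\le|a-b|(e^a+e^b)$ to replace both quadratic forms by their means. The terms involving $\Upsilon$ and the factor $(D-1)/D$ cost at most $CD^{-1/2}e^{C(\Gamma+\Gamma')}$. Since $\Lambda\le D$, the third claim follows. ∎

### F.2 Estimates for normalized heads

**Lemma F.2.** *Under Assumption 2.2, for all $W,W'$, all unit vectors $v,v'$, all $k$ and $l\le2$,*
$$\|\partial_k^lg(v,W)\|+\|\partial_k^l\varphi(W)\|\le e^{CB-\Gamma(W)},$$
$$\big|\partial_k^l\big(\langle g(v',W'),g(v,W)\rangle-\langle v',v\rangle\kappa(W',W)\big)\big|\le\tau e^{CB-\Gamma(W)},$$
$$\psi(W)\|J(W)\|\le\sqrt\tau\,e^{CB},\qquad \psi(W)\|\Phi(W)-\Phi(W_k^*)\|\le e^{CB}\min\{1,\|W-W_k^*\|_F\}.$$

*Proof.* Let $U=W-W_k^*$. By (F.1), $\|U\|_\star\le C\sqrt{B+\Gamma(W)}$. The quartic polynomial $t\mapsto\Gamma(W+tU)$ is at most $C(B+\Gamma(W))^2$ on $[-1,1]$, so its coefficients obey a bound of the same form. Hence
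$$|\partial_k^l\chi(W)|\le C(B+\Gamma(W))^C,\qquad |\partial_k^l\psi(W)|\le C(B+\Gamma(W))^C\psi(W).\tag{F.3}$$
Termwise differentiation shows that the $l$-th derivative of $\Phi$ at $W$, in any direction $U$, has norm at most $C\|U\|_F^le^{\|W\|_F^2}$.

For any constant $C$, the function $(C+1)y-y_+^4$ is bounded above. Taking $y=\Gamma(W)-B$ gives
$$e^{C\Gamma(W)}\psi(W)\le e^{C'B-\Gamma(W)}$$
for another absolute constant $C'$. The first three claims now follow from Lemma F.1, the product rule and $\Lambda^{-1/2}\le\tau$.

For the last claim, integrate the derivative bound for $\Phi$ along the segment if $\|U\|_F\le1$. Otherwise, use $\psi(W)\|\Phi(W)\|\le1$ and $\|\Phi(W_k^*)\|\le e^{B/2}$. ∎

### F.3 Smoothness

**Lemma F.3.** *Under Assumption 2.2, the map $W\mapsto\psi(W)\Psi_W(X)$ is $C^3$. Its derivatives of order at most three are bounded by $(dD)^C(1+\|X\|_F)^7$, uniformly in $W$. Consequently, if $m$, $\|A\|_F$ and $\sum_h\mu_h$ are at most $\operatorname{poly}(d,D)$, then so are the first three derivatives of $F$ and the variance of a one-sample gradient.*

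*Proof.* The derivatives of softmax are bounded uniformly in the logits. The logits are linear in $W$, and this linear map has norm at most $\|X\|_F^2$.

The function $y_+^4$ is $C^3$. Each derivative of $\psi$ of order at most three is bounded by $e^{-\|W\|_F^2/2}$ times a fixed polynomial in $\|W\|_F$, $d$ and $\Lambda$. It is therefore at most $(dD)^C$. The product rule gives the first bound.

The student and the penalty are polynomials in the remaining parameters, and the one-sample gradient is affine in $\mathcal E$. Taking Gaussian moments and using the variance bound on $\mathcal E$ completes the proof. ∎
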